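\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}eg}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Regret Analysis of Federated Thompson Sampling for Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Federated Thompson Sampling-enabled Whittle Index (FedTSWI) algorithm lets $M$ agents learn a restless bandit together. Tong \emph{et al.} state a regret bound of order $\sqrt{T\log T/M}$ for it. We give a short analysis that uses no confidence sets, no count doubling in the estimation step, and no decoupling of the arms. When arm states are observed, which is the setting of the original proof, we obtain the stated inequality, constants included, for all $M\le 27(N/K)\log_2(2T)$, where $K$ of $N$ arms are selected per slot. A restriction of this kind is necessary: for every $M$ and $T$, some two-arm instance has regret at least $\sqrt T/12$, so the unrestricted statement is false. When passive arms are hidden, the same lemmas give $\mathcal O(\sqrt T\log T)$ regret without a mixing assumption. For fixed $M$, this last bound falls short of the stated rate by a factor $\sqrt{\log T}$.
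\end{abstract}

\section{Introduction}
In cooperative resource allocation, several agents face copies of the same dynamic environment and pool what they learn about it. The restless multi-armed bandit (RMAB) \cite{whittle} is a standard model of such an environment. In each slot an agent selects $K$ of $N$ arms, and every arm moves as a Markov chain. For unknown transition laws, Tong \emph{et al.} \cite{tong} proposed FedTSWI. A server draws a model from the pooled posterior, and $M$ agents follow its Whittle index (WI) policy for one episode. Their main result \cite[Theorem~1]{tong} reads
\begin{equation}\label{claim}
\begin{split}
\Reg(T)\le{}&(D+1)\sum_{n=1}^N\sqrt{\frac{4NT|\cS^n|\log(T+1)}{KM}}\\
&+49D\sqrt{\frac{2NT\log(2T)}{KM}}\sum_{n=1}^N|\cS^n|+\mathcal O(\epsilon T).
\end{split}
\end{equation}
Here $\cS^n$ is the state set of arm $n$, $D$ bounds the span of the value function, and $\epsilon$ measures the suboptimality of the WI policy. As in \cite{tong}, $\log$ has base $2$.

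However, two points must be settled before \eqref{claim} can be proved. First, its square-root terms vanish as $M\to\infty$, whereas the cost of changing policy between episodes need not. We show that \eqref{claim} can fail once $M$ exceeds a constant multiple of $\log(2T)$. Second, \cite{tong} uses two observation models. Its system model hides the passive arms. Its algorithm counts visits to all state-action pairs, and its proof uses a Bellman equation and an estimation lemma for an observed state in $\cS^n$.

In this paper, we analyze both models with the same three lemmas. For observed states, we prove \eqref{claim} whenever $M\le27(N/K)\log(2T)$. For hidden states, we do not reach \eqref{claim}, and we prove a bound of order $\sqrt T\log T$ instead.

The proof is shorter for three reasons.
\begin{enumerate}
\item No episode exceeds $\sqrt{2T}$ slots. This alone limits how far the server's data lag behind, so the estimation step can ignore the algorithm's counters.
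\item We treat one row of one transition matrix at a time. A single random variable bounds its error on every sample path, and only the mean of that variable is needed. There is no confidence radius to choose and no failure event to handle.
\item All models have optimal average rewards within $D$ of one another. We can therefore work with the joint system without losing a factor $K$, and need not split it into single-arm problems.
\end{enumerate}
The only concentration result we cite is Hoeffding's inequality.

\subsection{Related Work}
The closest analysis is that of Ouyang \emph{et al.} \cite{ouyang}, who introduced Thompson sampling with dynamic episodes for one agent. They bound the estimation error with the confidence sets of \cite{jaksch}, using the fact that a visit count essentially at most doubles within an episode. The proof in \cite{tong} refers to \cite[Lemma~5]{ouyang} for this step, although FedTSWI lets counts grow by a factor $2^M$. We replace this step. We keep two ideas of \cite{ouyang} and prove them again: counting episodes by increasing runs, and comparing actual with planned episode lengths.

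For restless bandits with observed states, Akbarzadeh and Mahajan \cite{akbarzadeh} obtained $\mathcal O(\sqrt{T\log T})$ regret against the WI policy under an ergodicity condition. For hidden states, Ortner \emph{et al.} \cite{ortner} described an arm by its last observed state and the time since that observation. Jung \emph{et al.} \cite{jung} used this description to obtain $\mathcal O(\sqrt T\log T)$ regret for a Thompson sampling algorithm that knows a mixing time. We use the same description. These works all concern one agent.

Concurrent Thompson sampling was analyzed by Chen \emph{et al.} \cite{chen} for Markov decision processes and by Barnea \emph{et al.} \cite{barnea} for stochastic bandits. Goo and Hong \cite{goo} recently proved minimax bounds for finite-horizon posterior sampling by a finer variance analysis. None of these algorithms uses the episodes of FedTSWI.

Several standard devices also appear below. The transfer of concentration from the true model to a posterior draw is due to Osband \emph{et al.} \cite{osband13}. Replacing the factors of a product law one at a time is as in \cite{osband14}, and the union bound over subsets is as in \cite{weissman}. Shifting a count by the number of outstanding observations comes from delayed-feedback bandits \cite{joulani}. Table~\ref{tab} compares the ingredients of the closest proofs.

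\begin{table}[!t]
\renewcommand{\arraystretch}{1.15}
\caption{Ingredients of the Closest Regret Analyses.}\label{tab}
\centering
\begin{tabular}{l||c|c|c|c}
\hline
 & \cite{ouyang} & \cite{jung} & \cite{tong} & Here\\
\hline\hline
Confidence sets & \checkmark & \checkmark & via \cite{ouyang} & \\
Count doubling in estimation & \checkmark & \checkmark & via \cite{ouyang} & \\
Mixing time & & \checkmark & & \\
Single-arm decoupling & & & \checkmark & \\
\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{model} sets up the problem. Section~\ref{algo} describes the algorithm and states the upper bound. Section~\ref{cases} treats hidden states and the limit on $M$, and Section~\ref{conc} concludes. The proofs are in the appendices. Throughout, we write
\[
\bar S=\sum_{n=1}^N|\cS^n|,\qquad \Lambda=1+\frac{\log(2T)}{M},
\]
and $d(p,q)=\max_B\,(p(B)-q(B))$ is the total variation distance.

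\section{System Model and Problem Statement}\label{model}
\subsection{System Model}
Each of $M$ agents controls its own copy of $N$ arms and selects $K$ of them per slot, where $1\le K<N$. Arm $n$ has a finite state set $\cS^n$. It moves according to $\theta_n(\cdot|s,a)$, with $a=1$ if it is selected and $a=0$ otherwise. A selected arm pays a known reward in $[0,1]$ that depends on its state. Let $R^m_t$ be the total reward of agent $m$ in slot $t$.

The true dynamics $\theta^*$ are common to all agents and are drawn from an arbitrary prior $\Omega$. Given $\theta^*$, the $MN$ arms start independently and make independent transitions.

\subsection{Observed and Hidden States}
Every observation of arm $n$ carries a \emph{label} $x$, known in advance, which determines its law $p_\theta(x)$ on $\cS^n$ under dynamics $\theta$.

\emph{Observed states.} In each slot the agent observes the next state of every arm. The label is $x=(n,s,a)$, and $p_\theta(x)=\theta_n(\cdot|s,a)$. The agent's state $z$ is the tuple of arm states.

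\emph{Hidden states.} The agent observes only the current states of the selected arms. If arm $n$ was last selected $\tau$ slots ago and then showed $s$, the label is $x=(n,s,\tau)$. The law $p_\theta(x)$ results from one active step and $\tau-1$ passive steps started at $s$. A first selection is labeled by the arm and the slot. The agent's state $z$ is the tuple of beliefs about the arms, updated by Bayes' rule under $\theta$. In particular, the belief about a selected arm is $p_\theta(x)$.

In both models, given $\theta^*$ and the past, the observations in a slot are independent with laws $p_{\theta^*}(x)$.

\subsection{The Planning Problem}
For a selection $A$, let $Q_\theta V(z,A)$ be the mean, under $\theta$, of the current reward plus $V(z')$, where $z'$ is the agent's next state. We use the span assumption of \cite[Assumption~1]{tong}.

\begin{assumption}\label{span}
For every $\theta$ in the support of $\Omega$, the optimality equation
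\begin{equation}\label{bellman}
\rho(\theta)+V(z)=\max_A Q_\theta V(z,A)\quad\text{for all }z
\end{equation}
has a solution $V$ with values in $[0,D]$. Here $\rho(\theta)$ is the optimal average reward of one agent. For hidden states, $z$ ranges over all tuples of beliefs.
\end{assumption}

Let $\pi_\theta$ be the WI policy of $\theta$, which selects $K$ arms of largest index. In \cite{tong}, $\epsilon$ is described only as a constant that vanishes for an optimal policy. We make this precise.

\begin{definition}[Policy error]
The policy error is a number $\epsilon\ge0$ such that, for every $\theta$ in the support, some $V_\theta$ with values in $[0,D]$ satisfies
\begin{equation}\label{eps}
\rho(\theta)-\epsilon+V_\theta(z)\le Q_\theta V_\theta(z,\pi_\theta(z))\quad\text{for all }z.
\end{equation}
\end{definition}

One may take $V_\theta$ from \eqref{bellman}, which gives the $\epsilon$-approximate policies of \cite{ouyang}. If the value function of $\pi_\theta$ itself has span at most $D$, as in the proof in \cite{tong}, one may take that function, and $\epsilon$ then bounds the loss in average reward. All these objects are taken measurable in $\theta$.

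\section{The FedTSWI Algorithm}\label{algo}
\subsection{Algorithm Description}
Algorithm~\ref{alg} restates FedTSWI. There is one counter for each triple $(n,s,a)$, holding the number of visits observed so far by all agents together. With hidden states, only counters with $a=1$ advance.

The merged posterior is the prior times the product of the agents' likelihoods. This is the merging rule in \cite[Section~V-C]{tong}, and it is the one that the posterior identity in the original proof requires. With hidden states, the likelihood includes all observations, and beliefs are computed under the current draw.

\begin{algorithm}[!t]
\caption{FedTSWI \cite{tong}}\label{alg}
\begin{algorithmic}[1]
\State Set $T_0=1$
\For{episodes $l=1,2,\ldots$ until $T$ slots have passed}
\State The server draws $\theta_l$ from the merged posterior
\Repeat
\State Every agent follows $\pi_{\theta_l}$ for one slot
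\Until{the episode has lasted $T_{l-1}+1$ slots, or a counter exceeds $2^M$ times its value at the start of the episode, or slot $T$ is over}
\State Let $T_l$ be the length of the episode
\EndFor
\end{algorithmic}
\end{algorithm}

Let $L\le T$ be the number of episodes. The history before the $l$-th draw determines whether $l\le L$. In that case, by the definition of the posterior,
\begin{equation}\label{ps}
\theta_l\text{ and }\theta^*\text{ have the same law given this history.}
\end{equation}

\subsection{A Regret Upper Bound}
\begin{definition}[Regret]
The regret per agent is
\[
\Reg(T)=\E\Big[T\rho(\theta^*)-\frac1M\sum_{m=1}^M\sum_{t=1}^TR^m_t\Big].
\]
As in the analyses of \cite{tong,ouyang}, the expectation includes the draw of $\theta^*$.
\end{definition}

Charge each observation with label $x$ in episode $l$ the error $d(p_{\theta_l}(x),p_{\theta^*}(x))$. Let $\Delta(x)$ be the expected total charge at $x$, and let $\nu(x)$ be the expected number of observations at $x$, both divided by $M$. The following lemmas hold in both observation models.

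\begin{lemma}[Episodes]\label{episodes}
Always $T_l\le\sqrt{2T}$ and $L\le\bar S\sqrt{5T\Lambda}$.
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\begin{lemma}[From regret to charges]\label{reduce}
Let $D'=D$ for observed states and $D'=D+1$ for hidden states. Then
\[
\Reg(T)\le\epsilon T+2D\,\E[L]+D'\sum_x\Delta(x).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\begin{lemma}[One label]\label{label}
Let $x$ be a label of arm $n$ and $h$ an integer. If each agent makes at most $h$ observations at $x$ per episode, then
\[
\Delta(x)\le h+4\sqrt{|\cS^n|\,\Lambda\,\nu(x)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\begin{theorem}\label{main}
With observed states, under Assumption~\ref{span}, for all $M$ and $T$,
\begin{equation}\label{ours}
\Reg(T)\le13D\bar S\sqrt{T+\frac{T\log(2T)}{M}}+\epsilon T.
\end{equation}
If $M\le27(N/K)\log(2T)$, then \eqref{claim} holds, even with its first term deleted and with $\epsilon T$ as its last term.
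\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\begin{remark}
The condition on $M$ holds at every horizon when $M\le27$, which includes every number of agents simulated in \cite{tong}. For any other fixed $M$, it holds for all large $T$.
\end{remark}

\begin{remark}
The proof uses the WI policy only through \eqref{eps}. It does not require independent priors across arms. Nor does it require each arm to be observed with probability $K/N$, a premise of the argument in \cite{tong} that an index policy need not satisfy.
\end{remark}

\section{Case Studies: Hidden States and Many Agents}\label{cases}
\subsection{Hidden Channel States}
In multi-channel access, a channel is seen only when it is sensed. The number of labels then grows with $T$. However, an observation with gap $\tau$ uses up $\tau$ slots of its arm's time. Weighting labels by $1/\tau$ therefore replaces their number by a harmonic sum.

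\begin{theorem}\label{hidden}
With hidden states, under Assumption~\ref{span}, for all $M$ and $T$,
\[
\Reg(T)\le17(D+1)\bar S\sqrt T\log(2T)+\epsilon T.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

\begin{remark}
This is the rate of \cite{jung}, obtained without irreducibility, aperiodicity or a mixing time for the passive chains. It is weaker than \eqref{claim}: it has an extra factor $\sqrt{\log T}$, has $D+1$ in place of $D$, and does not improve with $M$.
\end{remark}

\subsection{A Limit on the Gain from Cooperation}
The term of \eqref{ours} that does not decrease with $M$ cannot be removed. If two models are nearly indistinguishable, the server keeps switching between their policies, and every agent pays for the switches.

\begin{proposition}\label{lower}
In either observation model, for all $M$ and $T$, there is a weakly communicating, indexable instance with $N=2$, $K=1$, $|\cS^1|=3$, $|\cS^2|=1$, $D=1$, $\epsilon=0$ and a two-point prior, on which
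\[
\Reg(T)\ge\sqrt T/12.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{appF}.\end{proof}

For these parameters, the right side of \eqref{claim} is at most $408\sqrt{T\log(2T)/M}$. Hence \eqref{claim} fails when $M\ge2.4\cdot10^7\log(2T)$. For $N=2$ and $K=1$, the range of $M$ in Theorem~\ref{main} is thus the largest possible up to a constant factor. One faulty step in \cite{tong} is its Lemma~1, whose bound on $L$ tends to zero as $M$ grows. In fact $L\ge\sqrt{T/2}$ always, since $T_l\le\sqrt{2T}$.

\section{Conclusions and Future Works}\label{conc}
The cap on episode lengths and one mean estimate per label suffice to control the estimation error of FedTSWI. With observed states, they give the bound of \cite{tong} for up to logarithmically many agents, and beyond that order the bound can fail. Whether \eqref{claim} holds for hidden states and fixed $M$ is not settled here. Our proof ignores the relations between the laws $p_\theta(n,s,\tau)$ for different $\tau$, and using them might remove the extra factor.

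\appendices
\section{Proof of Lemma~\ref{episodes}}\label{appA}
Lengths start from $T_0=1$ and rise by at most one per episode. If $T_l=j\ge2$, then each of $2,\ldots,j$ occurs among $T_1,\ldots,T_l$. Hence $T\ge2+\cdots+j\ge j^2/2$, which gives the first claim.

A counter that has ended $j\ge1$ episodes lies between $2^{M(j-1)}$ and $MT$. So $j\le1+\log(MT)/M\le2\Lambda$. There are $2\bar S$ counters, and the horizon ends one episode. Thus at most $4\bar S\Lambda+1$ episodes have $T_l\ne T_{l-1}+1$.

Cut the sequence $T_1,\ldots,T_L$ before each of these. Since $\bar S\ge2$, this leaves at most $5\bar S\Lambda$ strictly increasing runs. A run of $j$ episodes lasts at least $j^2/2$ slots. By the Cauchy--Schwarz inequality, $L^2\le5\bar S\Lambda\cdot2T\le5\bar S^2T\Lambda$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{reduce}}\label{appB}
Fix an agent $m$ and a slot $t$, and condition on $\theta^*$, the past and the current draw $\theta_l$. The quantity $R^m_t+V_{\theta_l}(z')$ is a function of the agent's independent observations in this slot. Changing one observation moves it by at most $D'$. If the observations had laws $p_{\theta_l}(x)$, its mean would be at least $\rho(\theta_l)-\epsilon+V_{\theta_l}(z)$ by \eqref{eps}. Replace these laws by the true ones, one at a time. Each replacement changes the mean by at most $D'$ times the charge of that observation.

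Now sum over slots and average over agents. The terms $V_{\theta_l}(z')-V_{\theta_l}(z)$ telescope to at most $D$ in each episode, so
\begin{equation}\label{step}
\begin{split}
\Reg(T)\le{}&\epsilon T+D\,\E[L]+D'\sum_x\Delta(x)\\
&+\E\sum_{l\le L}T_l\big(\rho(\theta^*)-\rho(\theta_l)\big).
\end{split}
\end{equation}

Let $R_{\max}$ be the largest possible reward of an agent in one slot. Clearly $\rho(\theta)\le R_{\max}$. Evaluating \eqref{bellman} at a state, or point-mass belief, where $R_{\max}$ is available gives $\rho(\theta)\ge R_{\max}-D$. Hence $|\rho(\theta^*)-\rho(\theta_l)|\le D$.

By \eqref{ps}, the last term of \eqref{step} would vanish if $T_l$ were replaced by the planned length $T_{l-1}+1$. The differences $T_{l-1}+1-T_l$ are nonnegative and sum to $L+1-T_L\le L$. That term is therefore at most $D\,\E[L]$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{label}}\label{appC}
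Put $\sigma=|\cS^n|$. Order the observations at $x$ by slot and then by agent. We may generate them by reading from a sequence that, given $\theta^*$, is i.i.d.\ with law $p_{\theta^*}(x)$. Let $\hat p_k$ be the empirical law of its first $k$ terms, and let $k_l\le MT$ be the number of terms read before episode $l$. Define
\[
Z_l(\theta)=k_l\,d\big(\hat p_{k_l},p_\theta(x)\big)^2,
\]
with value $0$ if $k_l=0$ or $l>L$. Let $Z$ be the largest of the $2T$ variables $Z_l(\theta^*)$ and $Z_l(\theta_l)$, $l\le T$.

Hoeffding's inequality \cite{hoeffding} states that the average of $k$ i.i.d.\ variables in $[0,1]$ exceeds its mean by $v>0$ with probability at most $e^{-2kv^2}$. A union bound over $k\le MT$ and the $2^\sigma$ subsets of $\cS^n$ gives
\[
\Prob(Z_l(\theta^*)>u)\le2^\sigma MTe^{-2u}.
\]
By \eqref{ps}, $Z_l(\theta_l)$ has the same law as $Z_l(\theta^*)$. Thus $\Prob(Z>u)\le\min\{1,ce^{-2u}\}$ with $c=2^{\sigma+1}MT^2$. Integrating over $u$,
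\begin{equation}\label{EZ}
\E[Z]\le\frac{1+\ln c}{2}\le\frac{\sigma+M+2\log(2T)}{2}\le\sigma M\Lambda.
\end{equation}

The first $Mh$ observations are charged at most $1$ each. If the $(Mh+j)$-th observation falls in episode $l$, then $k_l\ge j$, because an episode contains at most $Mh$ observations at $x$. By the triangle inequality through $\hat p_{k_l}$, its charge is at most $2\sqrt{Z/j}$. With $J$ observations in all, the total charge is therefore at most $Mh+4\sqrt{ZJ}$.

Finally, $\E\sqrt{ZJ}\le\sqrt{\E[Z]\,\E[J]}\le M\sqrt{\sigma\Lambda\nu(x)}$ by \eqref{EZ}. Dividing by $M$ proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{main}}\label{appD}
Arm $n$ has $2|\cS^n|$ labels, and their values $\nu(x)$ sum to $T$. By Lemma~\ref{episodes}, we may take $h=\lfloor\sqrt{2T}\rfloor$ in Lemma~\ref{label}. The Cauchy--Schwarz inequality then bounds the sum of $\Delta(x)$ over these labels by
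\[
2|\cS^n|\sqrt{2T}+4|\cS^n|\sqrt{2T\Lambda}\le6\sqrt2\,|\cS^n|\sqrt{T\Lambda}.
\]
Lemmas~\ref{episodes} and~\ref{reduce} now give \eqref{ours}, since $2\sqrt5+6\sqrt2<13$.

If $M\le27(N/K)\log(2T)$, then $\Lambda\le28N\log(2T)/(KM)$. As $13^2\cdot28<2\cdot49^2$, the first term of \eqref{ours} is at most the second term of \eqref{claim}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{hidden}}\label{appE}
Put $H=\lfloor\sqrt{2T}\rfloor$ and $G=\log(2T)$. Then $\Lambda\le2G$. Since $1/\tau\le\log(1+1/\tau)$, we also have $\sum_{\tau\le H}1/\tau\le\log(H+1)\le G$.

Fix arm $n$ and put $\sigma=|\cS^n|$. For each agent, the gaps between selections of this arm sum to at most $T$. So the first selection and the selections with $\tau>H$ number at most $1+\sqrt{T/2}\le2\sqrt T$, and each is charged at most $1$.

The remaining labels $x=(n,s,\tau)$ have $\tau\le H$. They satisfy $\sum_x\tau\,\nu(x)\le T$ and $\sum_x1/\tau\le\sigma G$. By the Cauchy--Schwarz inequality,
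\[
\sum_x\sqrt{\nu(x)}\le\sqrt{\sigma GT}.
\]
Two observations at $x$ by the same agent are at least $\tau$ slots apart. Lemma~\ref{label} therefore applies with $h=\lceil H/\tau\rceil\le2H/\tau$. The sum of $\Delta(x)$ over all labels of arm $n$ is at most
\[
2\sqrt T+2H\sigma G+4\sigma G\sqrt{2T}\le(2+6\sqrt2)\,\sigma G\sqrt T.
\]
Lemma~\ref{episodes} gives $2L\le2\sqrt{10}\,\bar SG\sqrt T$. Since $2+6\sqrt2+2\sqrt{10}<17$, Lemma~\ref{reduce} completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{lower}}\label{appF}
\emph{The instance.} Let $0<\delta<1/4$. Arm 2 has one state and pays $1/2$. Arm 1 has three states, named by their rewards $0$, $1/2-\delta$ and $1$, and it starts at $0$. When passive, it moves to $0$. When selected, it moves to $1$ with probability $q$ and to $1/2-\delta$ otherwise. The prior makes $q=0$ and $q=2\delta$ equally likely. The mean state $g$ after a selection is $1/2-\delta$ in the first case and $1/2+2\delta^2$ in the second. The law of the next state depends only on the action, so both systems are weakly communicating.

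\emph{The WI policy.} Let $r$ be the state of arm 1, or the mean of the belief if states are hidden. Let $r'$ be its value after a selection, so that $\E r'=g$. With a subsidy $\lambda$ for being passive, the optimality equation of this arm is
\begin{equation}\label{single}
\rho+V(r)=\max\{r+\E V(r'),\ \lambda+V(0)\}.
\end{equation}
For $\lambda\le g$, it is solved by $\rho=g$ and $V(r)=r$. Selecting is then optimal everywhere, and strictly so if $\lambda<g$. For $\lambda>g$, let $u>0$ solve $\E\max\{r',u\}=\lambda$. Then $\rho=\lambda$ and $V(r)=\max\{r-u,0\}$ solve \eqref{single}, and the passive set is $\{r\le u\}$. Since $u$ increases with $\lambda$, the arm is indexable.

Arm 2 has index $1/2$, and the two-arm problem is \eqref{single} with $\lambda=1/2$. Hence the WI policy attains the maximum in \eqref{bellman}, and we may take $D=1$ and $\epsilon=0$. For $q=2\delta$, the policy always selects arm 1. For $q=0$, it selects arm 2 whenever $r<1/2$.

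\emph{The regret.} Fix $M$ and $T$, and let $\delta\to0$. Let $F$ be the event that no copy of arm 1 visits state $1$ during the $T$ slots. Then $\Prob(F)\ge1-2\delta MT$. Until state $1$ is seen, the likelihood ratio of $q=2\delta$ to $q=0$ lies in $[1-2\delta MT,1]$. Each such draw therefore takes either value with conditional probability $1/2+o(1)$.

By Lemma~\ref{episodes}, the first $\lceil\sqrt{T/2}\rceil$ episodes always occur. For each of them, the following event has probability at least $1/4-o(1)$: $F$ holds, the episode draws $q=2\delta$, and the preceding episode, if any, drew $q=0$. On this event, every agent earns $0$ in the first slot of the episode.

On $F$, no slot pays more than $1/2\le\rho(\theta^*)$. The complement of $F$ contributes at least $-T\,\Prob(F^c)=-o(1)$. Therefore
\[
\Reg(T)\ge\frac12\cdot\frac14\sqrt{\frac T2}-o(1),
\]
which exceeds $\sqrt T/12$ for small $\delta$. \hfill$\blacksquare$

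\end{document}
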